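\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\uR}{\underline{R}}
\newcommand{\hh}{hh^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Crisanti--Sommers Formula\\
for Even Spherical Models with Vector Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ko's Crisanti--Sommers formula for copies of mixed even $p$-spin spherical spin glasses with a positive definite constraint on the self overlap. Like the original proof, it starts from the discrete Parisi formula. An algebraic identity writes the difference of the two functionals, evaluated on two different matrix paths, as one nonnegative sum minus another. Either sum can be made to vanish, and this gives the two inequalities. The matrix path is never varied, so its monotonicity causes no difficulty.
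\end{abstract}

\section{Introduction}

The limiting free energy of a spherical spin glass has two classical variational descriptions. One is a Parisi formula with a Lagrange multiplier, proved by Talagrand \cite{Tal} for even models and by W.-K.~Chen \cite{WKC} in general. The other is the formula of Crisanti and Sommers \cite{CS}, which has no multiplier. Talagrand \cite[Section 4]{Tal} passed from the first to the second by comparing the equations satisfied by their minimizers.

Ko \cite{KoCS} extended this argument to vector spins. The order parameter is then a monotone path of matrices, and a minimizing path may have singular increments, in which case its first variation need not vanish. He dealt with this by penalizing each functional with a logarithmic barrier and following the resulting errors through two critical point computations. Bates and Sohn \cite{BS} treated multi-species models, also by studying minimizers.

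A more conceptual argument was recently found by H.-B.~Chen, Issa and Mourrat \cite{CIM} for convex multi-species models, which have one scalar overlap per species. They rewrite the Parisi formula as a Hopf--Lax formula, and they identify the Crisanti--Sommers formula with a Hopf formula by computing the convex conjugate of the initial condition. The two are then equated by convex analysis on a cone of paths, using the convexity of the initial condition \cite{CM}. For matrix paths, this convexity and a Hopf formula for the free energy were proved by H.-B.~Chen \cite{HBC}. These three papers also contain results for non-convex models, which we do not consider.

In this paper we derive Ko's formula from a single identity between finite sums. The proof needs no barrier, no minimizing path, no convexity of the initial condition and no duality theorem. The only quantity we optimize is the Lagrange multiplier, which ranges over an open set of $n\times n$ matrices.

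\subsection{The Constrained Free Energy and the Parisi Formula}

Fix $n\ge1$. For symmetric $n\times n$ matrices we write $\ip AB=\tr(AB)$, and $|A|$ for the determinant. The relations $A\ge0$ and $A>0$ mean positive semidefinite and positive definite. Throughout, we fix a constraint $Q>0$ with unit diagonal, an external field $h\in\R^n$, and inverse temperatures $\beta_p(j)\ge0$ for $p\ge2$ and $j\le n$. As in \cite{KoCS}, these vanish for odd $p$ and satisfy $\sum_p2^p\beta_p(j)^2<\infty$.

Let $\lambda_N$ be the uniform probability measure on the sphere $S_N\subset\R^N$ of radius $\sqrt N$. The Hamiltonian of $\sigma=(\sigma(1),\dots,\sigma(n))\in S_N^n$ is
\[
H_N(\sigma)=\sum_{j\le n}\sum_{p\ge2}\frac{\beta_p(j)}{N^{(p-1)/2}}
\sum_{i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}\,\sigma_{i_1}(j)\cdots\sigma_{i_p}(j),
\]
with independent standard Gaussian coefficients. Let $Q_N^\varepsilon$ be the set of $\sigma$ for which $N^{-1}\sigma(j)\cdot\sigma(j')$ is within $\varepsilon$ of $Q_{jj'}$ for all $j,j'$. The constrained free energy is
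\[
F_N^\varepsilon(Q)=\frac1N\,\E\log\int_{Q_N^\varepsilon}
\exp\Big(H_N(\sigma)+\sum_{j\le n}h(j)\sum_{i\le N}\sigma_i(j)\Big)\,d\lambda_N^{\otimes n}(\sigma).
\]

For $0\le A\le Q$, put
\[
\xi(A)=\sum_{p\ge2}\sum_{j,j'\le n}\beta_p(j)\beta_p(j')(A_{jj'})^p,
\qquad
\theta(A)=\ip{A}{\nabla\xi(A)}-\xi(A).
\]
In \cite{KoCS}, the functions $\xi$, $\nabla\xi$ and $\theta$ are written $\mathrm{Sum}(\boldsymbol\xi)$, $\boldsymbol\xi'$ and $\mathrm{Sum}(\boldsymbol\theta)$. Apart from its smoothness, we use two properties of $\xi$, both checked in Appendix~\ref{app}:
\begin{equation}\label{eq:xi}
\xi\text{ is convex},\qquad\text{and}\qquad
0\le\nabla\xi(A)\le\nabla\xi(B)\ \text{ for }\ 0\le A\le B\le Q.
\end{equation}

For $r\ge2$, \emph{weights} $\ux$ and a \emph{discrete path} $\uQ$ are sequences
\begin{equation}\label{eq:seq}
0=x_0<x_1\le\dots\le x_{r-1}=1,
\qquad
0\le Q_1\le\dots\le Q_r=Q.
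\end{equation}
For any expression $f_k$ indexed by $k$, we write $\Delta f_k=f_{k+1}-f_k$. Given a symmetric matrix $\Lambda$, define $A_k$ and $\Lambda_k$ for $1\le k\le r$ by
\begin{equation}\label{eq:Lambda}
A_k=\nabla\xi(Q_k),\qquad \Lambda_r=\Lambda,\qquad
\Delta\Lambda_k=x_k\,\Delta A_k\quad(1\le k\le r-1).
\end{equation}
By \eqref{eq:xi} we have $0\le A_1\le\dots\le A_r$ and $\Lambda_1\le\dots\le\Lambda_r$. The multiplier $\Lambda$ is \emph{admissible} if $\Lambda_1>0$. In that case the Parisi functional is given by
\begin{equation}\label{eq:P}
\begin{split}
2\sP_r(\Lambda,\ux,\uQ)={}&\ip{\hh+A_1}{\Lambda_1^{-1}}+\ip\Lambda Q-n-\log|\Lambda|\\
&+\sum_{k=1}^{r-1}\frac1{x_k}\Delta\log|\Lambda_k|-\sum_{k=1}^{r-1}x_k\,\Delta\theta(Q_k).
\end{split}
\end{equation}
The following theorem is the only result on spin glasses that we use, and it is also the starting point of \cite{KoCS}. Its upper bound is due to Panchenko and Talagrand \cite{PT}.

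\begin{theo}[{\cite[Theorem 2.1]{KoP}}]\label{thm:parisi}
Under the assumptions above,
\[
\lim_{\varepsilon\to0}\lim_{N\to\infty}F_N^\varepsilon(Q)=\inf_{r,\Lambda,\ux,\uQ}\sP_r(\Lambda,\ux,\uQ),
\]
where the infimum runs over $r\ge2$, sequences \eqref{eq:seq} and admissible $\Lambda$.
\end{theo}

\begin{rem}
The conventions of \cite{KoP,KoCS} differ slightly from \eqref{eq:seq} and give the same infimum. If $x_{r-1}<1$, appending $x_r=1$ and $Q_{r+1}=Q$ leaves \eqref{eq:P} unchanged. By continuity, the weights may be required to increase strictly, or allowed to vanish with the corresponding terms read as limits. One may also require $Q_1=0$, by putting the zero matrix in front of the path and letting its weight tend to $0$.
\end{rem}

\subsection{The Discrete Crisanti--Sommers Formula}

We use a second letter for the path in the Crisanti--Sommers functional. A discrete path $\uR=(R_k)_{k=1}^r$ is \emph{admissible} if $Q-R_{r-1}>0$. Given weights $\ux$, define
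\begin{equation}\label{eq:D}
D_r=0,\qquad \Delta D_k=-x_k\,\Delta R_k\quad(1\le k\le r-1).
\end{equation}
Then $Q\ge D_1\ge\dots\ge D_{r-1}=Q-R_{r-1}>0$, and we set
\begin{equation}\label{eq:C}
\begin{split}
2\sC_r(\ux,\uR)={}&\ip{\hh}{D_1}+\ip{R_1}{D_1^{-1}}+\log|D_{r-1}|\\
&-\sum_{k=1}^{r-2}\frac1{x_k}\Delta\log|D_k|+\sum_{k=1}^{r-1}x_k\,\Delta\xi(R_k).
\end{split}
\end{equation}
The two variational problems agree even before one optimizes over the weights.

\begin{theo}\label{thm:discrete}
For the even models above with $Q>0$, every $r\ge2$ and all weights $\ux$ as in \eqref{eq:seq},
\[
\inf_{\Lambda,\uQ}\sP_r(\Lambda,\ux,\uQ)=\inf_{\uR}\sC_r(\ux,\uR),
\]
where $\uQ$ is any discrete path, and $\Lambda$ and $\uR$ are admissible.
\end{theo}

\begin{rem}
Taking the infimum over $r$ and $\ux$ gives \cite[Theorem 2]{KoCS}, with the normalization $x_{r-1}=1$ under which it is proved there. The statement in \cite{KoCS} also allows $x_{r-1}<1$, with the term $x_{r-1}^{-1}\log|Q-R_{r-1}|$ in place of $\log|D_{r-1}|$. That case has to be excluded: if $|Q|<1$, $r=2$ and $R_1=0$, the resulting functional tends to $-\infty$ as $x_1\to0$.
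\end{rem}

\subsection{The Crisanti--Sommers Formula in Integral Form}

Let $x:[0,n]\to[0,1]$ be right continuous and nondecreasing with $x(n)=1$, and put $t_x=\inf\{t:x(t)=1\}$. Let $\Phi$ be a nondecreasing path of symmetric matrices on $[0,n]$ with
\[
\Phi(0)=0,\qquad\Phi(n)=Q,\qquad\tr\Phi(t)=t.
\]
The entries of a positive semidefinite matrix are bounded in absolute value by its trace, so each entry of $\Phi$ is $1$-Lipschitz. The pair $(x,\Phi)$ is \emph{admissible} if $Q-\Phi(t_x)>0$. We then set $\hat\Phi(t)=\int_t^nx(s)\Phi'(s)\,ds$ and
\begin{equation}\label{eq:Cint}
2\sC(x,\Phi)=\int_0^nx(t)\ip{\hh+\nabla\xi(\Phi(t))}{\Phi'(t)}\,dt
+\log|Q-\Phi(T)|+\int_0^{T}\ip{\hat\Phi(t)^{-1}}{\Phi'(t)}\,dt,
\end{equation}
with $T=t_x$. As noted in \cite{KoCS}, any $T\ge t_x$ with $Q-\Phi(T)>0$ gives the same value. Indeed $\hat\Phi=Q-\Phi$ on $[t_x,n]$, so on $[t_x,T]$ the last integrand is the derivative of $-\log|Q-\Phi(t)|$.

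The result we are after is the main theorem of \cite{KoCS}.

\begin{theo}[{\cite[Theorem 3]{KoCS}}]\label{thm:main}
For the even models above, every constraint $Q>0$ and every $h\in\R^n$,
\[
\lim_{\varepsilon\to0}\lim_{N\to\infty}F_N^\varepsilon(Q)=\inf_{x,\Phi}\sC(x,\Phi),
\]
where the infimum runs over admissible pairs with $x(0)=0$. Dropping the condition $x(0)=0$ does not change the infimum.
\end{theo}

Our proof does not need a minimizer of $\sC$. It yields one with little extra work, so we record the following counterpart of \cite[Proposition 1]{KoCS}. The bound on $(Q-\Phi(t_x))^{-1}$ is linear in $K$ here, and exponential in $K$ there.

\begin{proposition}\label{prop:min}
In the setting of Theorem~\ref{thm:main}, let $K=n+\ip{\hh+\nabla\xi(Q)}{Q}$. If $x(0)>0$ is allowed, the infimum of $\sC$ is attained at an admissible pair with $Q-\Phi(t_x)\ge Q/K$.
\end{proposition}

\subsection{Outline of the Paper}

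In Section~\ref{sec:identity} we compute $\sP_r(\Lambda,\ux,\uQ)-\sC_r(\ux,\uR)$ under the single condition $\Lambda_1=D_1^{-1}$. The answer is a nonnegative sum that vanishes when $\uR=\uQ$, minus a nonnegative sum that vanishes when $D_k=\Lambda_k^{-1}$ for all $k<r$. In Section~\ref{sec:lower} we make the second sum vanish by minimizing over $\Lambda$. In Section~\ref{sec:upper} we make the first vanish by taking $\uQ=\uR$. Section~\ref{sec:integral} passes to the integral form by dominated convergence. The standard matrix facts that we use are listed in Appendix~\ref{app}.

Several ingredients come from earlier work. The relation $D_k=\Lambda_k^{-1}$ is the critical point condition of \cite{Tal,KoCS}. The path of Section~\ref{sec:lower} and the multiplier of Section~\ref{sec:upper} occur in \cite[Sections 2.4 and 3.4]{KoCS} as corrections to the penalized minimizers, and the convexity of $\xi$ and of $-\log|\cdot|$ is used there to absorb the errors from the barrier. The explanation of the equivalence by convex duality is due to \cite{CIM}, and our identity may be read as a pair of Fenchel--Young inequalities with explicit remainders. What we add is the identity for two arbitrary paths, and the observation that it makes the study of optimal paths unnecessary.

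\section{The Difference of the Two Functionals}\label{sec:identity}

Fix weights $\ux$, a discrete path $\uQ$ with an admissible multiplier $\Lambda$, and an admissible path $\uR$. The matrices $A_k$ and $\Lambda_k$ are built from $\uQ$ by \eqref{eq:Lambda}, and $D_k$ is built from $\uR$ by \eqref{eq:D}. Define
\begin{align*}
b_k&=\xi(R_k)-\xi(Q_k)-\ip{A_k}{R_k-Q_k} &&(1\le k\le r),\\
d_k&=\ip{\Lambda_k}{D_k}-n-\log|\Lambda_kD_k| &&(1\le k\le r-1).
\end{align*}
We have $b_k\ge0$ because $\xi$ is convex. We also have $d_k=\sum_{i\le n}(\mu_i-1-\log\mu_i)\ge0$, where $\mu_i>0$ are the eigenvalues of $\Lambda_k^{1/2}D_k\Lambda_k^{1/2}$.

\begin{lem}\label{lem:identity}
If $\Lambda_1=D_1^{-1}$, then
\begin{equation}\label{eq:identity}
2\sP_r(\Lambda,\ux,\uQ)-2\sC_r(\ux,\uR)
=\sum_{k=1}^{r-1}(x_k-x_{k-1})\,b_k-\sum_{k=2}^{r-1}\Big(\frac1{x_{k-1}}-\frac1{x_k}\Big)d_k.
\end{equation}
\end{lem}

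\begin{proof}
Subtract \eqref{eq:C} from \eqref{eq:P}. The terms containing $h$ cancel because $\Lambda_1^{-1}=D_1$. Using $x_{r-1}=1$ and $\theta(Q_k)+\xi(R_k)=b_k+\ip{A_k}{R_k}$, we are left with
\begin{equation}\label{eq:diff}
\begin{split}
2\sP_r-2\sC_r={}&\ip\Lambda Q-\ip{\Lambda_1}{R_1}+\ip{A_1}{D_1}-\sum_{k=1}^{r-1}x_k\,\Delta\ip{A_k}{R_k}\\
&-n-\log|\Lambda_{r-1}D_{r-1}|+\sum_{k=1}^{r-2}\frac1{x_k}\Delta\log|\Lambda_kD_k|-\sum_{k=1}^{r-1}x_k\,\Delta b_k.
\end{split}
\end{equation}
By \eqref{eq:Lambda} and \eqref{eq:D}, each of the matrices $\Lambda_j-x_kA_j$ and $D_j+x_kR_j$ is the same for $j=k$ as for $j=k+1$. So is their inner product. Expanding it and dividing by $x_k$ gives
\begin{equation}\label{eq:step}
\Delta\big(\ip{\Lambda_k}{R_k}-\ip{A_k}{D_k}\big)-x_k\,\Delta\ip{A_k}{R_k}
=-\frac1{x_k}\Delta\ip{\Lambda_k}{D_k}.
\end{equation}
Sum this over $1\le k\le r-1$. Since $R_r=Q$ and $D_r=0$, the left side adds up to the first line on the right of \eqref{eq:diff}, and the right side adds up to
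\[
\ip{\Lambda_{r-1}}{D_{r-1}}-\sum_{k=1}^{r-2}\frac1{x_k}\Delta\ip{\Lambda_k}{D_k}.
\]
Substituting this in \eqref{eq:diff}, we obtain
\[
2\sP_r-2\sC_r=d_{r-1}-\sum_{k=1}^{r-2}\frac1{x_k}\Delta d_k-\sum_{k=1}^{r-1}x_k\,\Delta b_k.
\]
Summation by parts gives \eqref{eq:identity}, because $d_1=b_r=x_0=0$ and $x_{r-1}=1$.
\end{proof}

\section{The Lower Bound on the Parisi Functional}\label{sec:lower}

\begin{lem}\label{lem:lower}
For all weights $\ux$ and every discrete path $\uQ$, there is an admissible path $\uR$ with
\[
\inf_\Lambda\sP_r(\Lambda,\ux,\uQ)\ge\sC_r(\ux,\uR).
\]
\end{lem}

\begin{proof}
We first check that the infimum is attained, as in \cite[Section 4]{KoP} and \cite[Lemma 2.5]{HBC}. Each $\Lambda_k$ is $\Lambda_1$ plus a fixed positive semidefinite matrix, so we may take $\Lambda_1>0$ as the variable. The first term of \eqref{eq:P} is nonnegative. Also $x_k^{-1}\Delta\log|\Lambda_k|\ge\Delta\log|\Lambda_k|$, because $\Lambda_{k+1}\ge\Lambda_k$ and $x_k\le1$. Hence
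\[
2\sP_r(\Lambda,\ux,\uQ)\ge\ip{\Lambda_1}{Q}-\log|\Lambda_1|-c\ge\sum_{i\le n}(q\ell_i-\log\ell_i)-c,
\]
where $\ell_i$ are the eigenvalues of $\Lambda_1$, $q>0$ is the smallest eigenvalue of $Q$, and $c$ does not depend on $\Lambda$. The right side tends to $+\infty$ if some $\ell_i$ tends to $0$ or to $\infty$. Therefore $\sP_r$ has a minimizer $\Lambda$ in the open set $\{\Lambda_1>0\}$.

For this $\Lambda$, define $R_r=Q$ and
\begin{equation}\label{eq:R}
R_k=\Lambda_1^{-1}(\hh+A_1)\Lambda_1^{-1}+\sum_{j=1}^{k-1}\frac1{x_j}\big(\Lambda_j^{-1}-\Lambda_{j+1}^{-1}\big)
\qquad(1\le k\le r-1).
\end{equation}
Inversion reverses the order of positive definite matrices, so $0\le R_1\le\dots\le R_{r-1}$. The gradient of \eqref{eq:P} in $\Lambda$ vanishes at the minimizer. Since $x_{r-1}=1$, this reads
\[
0=Q-\Lambda^{-1}-\Lambda_1^{-1}(\hh+A_1)\Lambda_1^{-1}-\sum_{j=1}^{r-1}\frac1{x_j}\big(\Lambda_j^{-1}-\Lambda_{j+1}^{-1}\big)
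=Q-R_{r-1}-\Lambda_{r-1}^{-1}.
\]
Thus $\uR$ is an admissible path and $D_{r-1}=\Lambda_{r-1}^{-1}$. By \eqref{eq:D} and \eqref{eq:R}, we have $\Delta D_k=\Delta(\Lambda_k^{-1})$ for $k\le r-2$, so
\begin{equation}\label{eq:inverse}
D_k=\Lambda_k^{-1}\qquad(1\le k\le r-1).
\end{equation}
Lemma~\ref{lem:identity} now applies with every $d_k$ equal to $0$, and gives $\sP_r(\Lambda,\ux,\uQ)\ge\sC_r(\ux,\uR)$.
\end{proof}

\section{The Upper Bound on the Parisi Functional}\label{sec:upper}

\begin{lem}\label{lem:upper}
For all weights $\ux$ and every admissible path $\uR$, there is an admissible $\Lambda$ with
\[
\sP_r(\Lambda,\ux,\uR)\le\sC_r(\ux,\uR).
\]
\end{lem}

\begin{proof}
Take $\uQ=\uR$ and $\Lambda=D_1^{-1}+\sum_{k=1}^{r-1}x_k\,\Delta A_k$. Then $\Lambda_1=D_1^{-1}>0$, and Lemma~\ref{lem:identity} applies with every $b_k$ equal to $0$.
\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:upper} together prove Theorem~\ref{thm:discrete}.

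\section{The Integral Form of the Functional}\label{sec:integral}

\subsection{Approximation by Step Functions}

On step functions the integrals in \eqref{eq:Cint} can be evaluated. This computation is also in \cite[Section 4]{KoCS}.

\begin{lem}\label{lem:steps}
Let $\ux$ be weights and let $0=t_0\le t_1\le\dots\le t_{r-1}<t_r=n$. Suppose that $x=x_k$ on $[t_k,t_{k+1})$ for $0\le k\le r-1$, and that $Q-\Phi(t_{r-1})>0$. Then $\sC(x,\Phi)=\sC_r(\ux,\uR)$ with $R_k=\Phi(t_k)$.
\end{lem}

\begin{proof}
Take $T=t_{r-1}$ in \eqref{eq:Cint}. We have $\hat\Phi(t_k)=D_k$ for $k\ge1$, and $\hat\Phi=D_1$ on $[0,t_1]$. By the chain rule, the first integral equals $\ip{\hh}{D_1}+\sum_{k=1}^{r-1}x_k\,\Delta\xi(R_k)$. The logarithm equals $\log|D_{r-1}|$. In the last integral, $[0,t_1]$ contributes $\ip{D_1^{-1}}{R_1}$. On $[t_k,t_{k+1}]$ with $1\le k\le r-2$ we have $\hat\Phi'=-x_k\Phi'$ almost everywhere, so the integrand is the derivative of $-x_k^{-1}\log|\hat\Phi|$ and the contribution is $-x_k^{-1}\Delta\log|D_k|$. These are the terms of \eqref{eq:C}.
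\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:parisi} and~\ref{thm:discrete}, the limit of the free energy is $I_d=\inf_{r,\ux,\uR}\sC_r(\ux,\uR)$. Let $I$ be the infimum of $\sC$ over all admissible pairs, and let $I_0\ge I$ be the infimum over those with $x(0)=0$. We show that $I_d=I=I_0$.

Given $\ux$ and an admissible $\uR$, put $R_0=0$ and $t_k=\tr R_k$, and let $\Phi$ interpolate linearly between the values $\Phi(t_k)=R_k$. This is well defined, since $t_k=t_{k+1}$ forces $R_k=R_{k+1}$. Lemma~\ref{lem:steps} shows that $\sC_r(\ux,\uR)$ is a value of $\sC$. Hence $I_d\ge I$.

Conversely, let $(x,\Phi)$ be admissible. By continuity of $\Phi$ there is $T>t_x$ with $Q-\Phi(T)>0$. For integers $m>1/(T-t_x)$, let
\[
x^m(t)=0\quad\text{for }t<1/m,\qquad x^m(t)=x\big(\lfloor mt\rfloor/m\big)\quad\text{for }t\ge1/m.
\]
These are right continuous nondecreasing step functions. They equal $1$ on $[T,n]$ and converge to $x$ almost everywhere. The matrices $\int_t^nx^m(s)\Phi'(s)\,ds$ converge to $\hat\Phi(t)$. For $t\le T$ they are at least $Q-\Phi(T)$, so their inverses are uniformly bounded. Dominated convergence in \eqref{eq:Cint}, with this fixed $T$, gives $\sC(x^m,\Phi)\to\sC(x,\Phi)$.

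Now $\sC(x^m,\Phi)\ge I_0$ because $x^m(0)=0$. Also $\sC(x^m,\Phi)\ge I_d$, by Lemma~\ref{lem:steps} with $t_1,\dots,t_{r-1}$ the jump points of $x^m$. Hence $I\ge I_0$ and $I\ge I_d$, which completes the proof.
\end{proof}

\subsection{Existence of a Minimizer}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
Consider a path $\uR$ constructed in the proof of Lemma~\ref{lem:lower}. By \eqref{eq:inverse}, the right side of \eqref{eq:step} vanishes for $k\le r-2$. By \eqref{eq:R}, we have $\ip{\Lambda_1}{R_1}-\ip{A_1}{D_1}=\ip{\hh}{D_1}$. Summing \eqref{eq:step} over $k\le r-2$ therefore gives
\[
\ip{\Lambda_{r-1}}{R_{r-1}}=\ip{\hh}{D_1}+\ip{A_{r-1}}{D_{r-1}}+\sum_{k=1}^{r-2}x_k\,\Delta\ip{A_k}{R_k}.
\]
The sequence $\ip{A_k}{R_k}$ is nonnegative and nondecreasing, so the last sum is at most $\ip{A_{r-1}}{R_{r-1}}$. Add $\ip{\Lambda_{r-1}}{D_{r-1}}=n$ to both sides. Since $R_{r-1}+D_{r-1}=Q$, $D_1\le Q$ and $A_{r-1}\le\nabla\xi(Q)$, we get $\ip{\Lambda_{r-1}}{Q}\le K$. All eigenvalues of $Q^{1/2}\Lambda_{r-1}Q^{1/2}$ are thus at most $K$, which means that
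\[
Q-R_{r-1}=\Lambda_{r-1}^{-1}\ge Q/K.
\]

Apply this along a minimizing sequence for the Parisi functional, and interpolate as in the last proof. We obtain admissible pairs $(x^m,\Phi_m)$ and times $T_m$ with
\[
\sC(x^m,\Phi_m)\to I,\qquad x^m=1\text{ on }[T_m,n],\qquad Q-\Phi_m(T_m)\ge Q/K.
\]
By the theorems of Helly and Arzel\`a--Ascoli, we may pass to a subsequence along which $T_m\to T_*$, $\Phi_m\to\Phi$ uniformly, and $x^m\to x$ almost everywhere, with $x$ right continuous and nondecreasing and $x(n)=1$. The derivatives $\Phi_m'$ are uniformly bounded, so they converge to $\Phi'$ weakly in $L^2$. We have $t_x\le T_*$ and $Q-\Phi(T_*)\ge Q/K$. Hence $(x,\Phi)$ is admissible and satisfies the stated bound.

Fix $T>T_*$ with $Q-\Phi(T)>0$. For large $m$ we have $T_m\le T$, and
\[
\hat\Phi_m(t):=\int_t^nx^m(s)\Phi_m'(s)\,ds\ge Q-\Phi_m(T)\ge\tfrac12\big(Q-\Phi(T)\big)\qquad(t\le T).
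\]
Since $x^m\to x$ strongly in $L^2$, we also have $\hat\Phi_m(t)\to\hat\Phi(t)$ for every $t$. Each integral in \eqref{eq:Cint} therefore pairs $\Phi_m'$ with a uniformly bounded sequence that converges almost everywhere, and hence strongly in $L^2$. Both integrals converge, as does the logarithm, so $\sC(x,\Phi)=I$.
\end{proof}

\appendix

\section{Standard Facts About Symmetric Matrices}\label{app}

\paragraph{Derivatives.} At $A>0$, the gradient of $\log|A|$ is $A^{-1}$. For symmetric $B$, the gradient of $\ip{B}{A^{-1}}$ is $-A^{-1}BA^{-1}$.

\paragraph{Order.} If $0<A\le B$, then $B^{-1}\le A^{-1}$ and $|A|\le|B|$. If $A,B\ge0$, then $\ip AB\ge0$, and the entrywise product $A\odot B$ is positive semidefinite by the Schur product theorem. See \cite[Chapter 7]{HJ}.

\paragraph{Proof of \eqref{eq:xi}.} The entries of a matrix $0\le A\le Q$ lie in $[-1,1]$, where the series for $\xi$ may be differentiated term by term. The function $\xi$ is a sum of even powers of these entries with nonnegative coefficients, so it is convex. Writing $A^{\circ m}$ for the entrywise power, we have
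\[
\nabla\xi(B)-\nabla\xi(A)=\sum_{p\ge2}p\,(\beta_p\beta_p^{\mathsf T})\odot(B-A)\odot\sum_{m=0}^{p-2}A^{\circ m}\odot B^{\circ(p-2-m)}.
\]
For $0\le A\le B\le Q$, this is positive semidefinite by the Schur product theorem. Since $\nabla\xi(0)=0$, the second part of \eqref{eq:xi} follows.

\end{document}
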